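# Polynomial-time simulation of parametrized quantum circuits with arbitrary two-qubit channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits that alternate random single-qubit gates with fixed quantum channels can avoid barren plateaus through shallow depth, weak entanglers, isolated subsystems or non-unital noise. We ask whether any combination of these mechanisms can make the loss hard to estimate classically. For arbitrary two-qubit channels, we show that it cannot. The loss of a circuit with $N$ such channels can be estimated to root-mean-square error $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$. The degree of the polynomial does not depend on the geometry, the depth, the entangling strength, or the kind and rate of the noise, which may be zero. The input state is arbitrary and is accessed through single-qubit measurements. Pauli propagation cannot achieve this: we give a barren-plateau-free circuit on $n$ qubits for which it needs $n^{\Omega(\log n)}$ terms. Our algorithm propagates color-coded cumulants instead. Its analysis rests on a localization theorem, which confines the variance of the loss to nearly isolated regions of the circuit.

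## I. Introduction

A parametrized quantum circuit has a barren plateau (BP) when the variance of its loss at random parameters is exponentially small [1]. Many designs avoid this, but the structure responsible often permits classical simulation too. Cerezo *et al.* [2] asked how general this is, allowing the classical algorithm an initial round of measurements on a quantum device.

Crognaletti, Grossi and Bassi [3] analyzed local 2-designs interleaved with general channels by means of a locality transfer matrix (LTM). They described how noise can sustain the variance, an effect they call absorption. They also proposed deep BP-free circuits with weak entanglers, called quantum residual networks (QResNets). They left open whether the link between trainability and simulability extends to such general channels.

The closest results use Pauli propagation, which evolves the observable backwards and discards Pauli strings along the way. Polynomial running time is known when every qubit suffers noise at a constant rate in every layer. This was shown for depolarizing noise in Refs. [4, 5], and for arbitrary single-qubit noise by Angrisani *et al.* [6], following Ref. [7]. The degree of the polynomial diverges as the rate goes to zero. For noiseless circuits, Ref. [8] gives time $n^{O(\log(1/\varepsilon))}$. A BP-free loss may have only inverse-polynomial variance, so this bound is quasi-polynomial at the precision that matters. Recent polynomial-time results for random circuits treat other quantities, such as out-of-time-order correlators in one dimension [9].

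In this work we remove the assumptions on the noise and obtain polynomial time for all two-qubit channels. The channels may be correlated, non-unital, unitary, arbitrarily weak, and different at every location. We also show that a method other than Pauli propagation is needed.

Several of our tools have earlier sources. The localization proof uses an auxiliary set-valued process, in the spirit of evolving sets [10] and of the domain-wall analysis of Haar-random gates [11, 12]. The algorithm combines cumulant expansions [13] with color coding [14] in algebraic form [15]. The weights that control its cost are modeled on the Kotecký–Preiss condition [16].

## II. A motivating example

We consider $n$ qubits, with $n$ even, and circuits
$$
\Phi_\theta=\mathcal U_{\theta_{L+1}}\circ\mathcal E_L\circ\mathcal U_{\theta_L}\circ\dots\circ\mathcal E_1\circ\mathcal U_{\theta_1}. \tag{1}
$$
Each $\mathcal U_{\theta_l}$ is a product of single-qubit unitaries, called *rotations*, drawn independently from 2-designs. Each $\mathcal E_l$ is a product of arbitrary two-qubit channels, called *gates*, on an arbitrary pairing of the qubits. Idle qubits and single-qubit channels are special cases. There are $N=nL/2$ gates.

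The loss is $\mathcal L(\theta)=\mathrm{Tr}[\Phi_\theta(\rho)H]$ with $H$ traceless, and its variance is $\mathbb V=\mathbb E_\theta\mathcal L^2$. We normalize the Hilbert–Schmidt norm $\|\cdot\|_2$ so that Pauli strings have norm one.

By *Pauli propagation with $s$ terms* we mean any algorithm of the following form. It evolves $H$ backwards through all of $\Phi_\theta$ except $\mathcal U_{\theta_1}$, discarding strings by any rule that does not depend on $\theta_1$. It ends with at most $s$ strings and evaluates them on $\mathcal U_{\theta_1}(\rho)$. This covers truncation by weight and by coefficient size.

Consider a QResNet with $L=n-1$, $\rho=|0\rangle\langle0|^{\otimes n}$ and $H=Z_1$. Layer $l$ applies $e^{i\phi Z_1Z_{l+1}}$, where $\frac23\sin^22\phi=k/L$ and $k=\lfloor\log_3n\rfloor$.

**Proposition 1 (Cost of Pauli propagation).** *This circuit has $\mathbb V=\Omega(1/n)$. Pauli propagation with mean squared error below $1/(12n^2)$ needs $n^{\Omega(\log n)}$ terms.*

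The proof is in Appendix A. Here very many weak contributions add up to a large one, so they must be summed in factorized form. A small isolated subsystem poses the opposite difficulty. It can interact internally for an arbitrarily long time without losing variance, so no bound on the number of interactions is available. A general circuit mixes both behaviors at every scale.

## III. General two-qubit channels

We order the gates in time. They cut the *line* of each qubit into *wires*, and every wire carries one rotation. For a gate $\mathcal E$ on lines $a,b$, define
$$
G(P,Q)=\tfrac14\mathrm{Tr}[Q\,\mathcal E^\dagger(P)],
$$
where $P$ is the output Pauli string and $Q$ is the input string. Every row satisfies $\sum_QG(P,Q)^2\le1$. A rotation fixes $I$ and acts on $X,Y,Z$ by a matrix whose entries are uncorrelated, with mean zero and variance $1/3$.

A *path* $\gamma$ assigns a Pauli label to each end of each wire. On a given wire either both labels are $I$, or neither is, and in the second case $\gamma$ *occupies* the wire. If $H$ is a Pauli string, then
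$$
\mathcal L(\theta)=\sum_\gamma\mathrm{Tr}[\rho P_\gamma]\,b_\gamma(\theta). \tag{2}
$$
The sum runs over paths with output string $H$. Here $P_\gamma$ is the input string and $b_\gamma$ is the product of the matrix entries along $\gamma$. The functions $b_\gamma$ are orthogonal, and the row bound gives $\sum_\gamma\mathbb E b_\gamma^2\le1$. Therefore
$$
\mathbb V=\sum_\gamma W(\gamma),\qquad W(\gamma)=\mathrm{Tr}[\rho P_\gamma]^2\,\mathbb Eb_\gamma^2 .
$$

Grouping paths by support gives the variance formula of Ref. [3]. For supports $\kappa,\kappa'\in\{0,1\}^2$, the LTM entry $T(\kappa\to\kappa')$ is the average of $\sum_{\mathrm{supp}\,Q=\kappa'}G(P,Q)^2$ over strings $P$ with support $\kappa$. By swapping the outputs of a gate and relabeling the later lines, we may assume that
$$
\max\{T(10\to10),T(01\to01)\}\ge\max\{T(10\to01),T(01\to10)\}. \tag{3}
$$

**Definition 1 (Gate strengths).** The *disturbances* of the two lines and the *non-unitarity* of a gate are
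$$
\lambda_a=1-T(10\to10),\qquad\lambda_b=1-T(01\to01),\qquad
\nu=1-\tfrac19\sum_{\mathrm{supp}\,Q=11}\|\mathcal E(Q)\|_2^2 .
$$
We also write $\mu=\min(\lambda_a,\lambda_b)$, $\nu_a=\min(\nu,\lambda_a)$ and $\nu_b=\min(\nu,\lambda_b)$.

All these numbers lie in $[0,1]$, and $\nu=0$ for unitary gates.

**Definition 2 (Cost of a region).** A *region* $R$ is a set of wires. At a gate, let $R^+,R^-\subseteq\{a,b\}$ be the lines whose output wire, respectively input wire, belongs to $R$. The cost of the gate is

- $1$ if $R^+\ne R^-$ (a *change* gate);
- $\lambda_a$ if $R^+=R^-=\{a\}$, and likewise for $b$ (a *boundary* gate);
- $\nu$ if $R^+=R^-=\{a,b\}$ (an *internal* gate);
- $0$ if $R^+=R^-=\emptyset$.

The cost of $R$ is the sum of these costs plus the number of circuit input and output wires in $R$. We denote by $h(\gamma)$ the least cost of a region containing all wires occupied by $\gamma$.

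A cheap region is thus narrow, weakly coupled to its surroundings and nearly unitary inside. It may be arbitrarily deep.

## IV. Results

### A. Localization of the variance

**Theorem 1 (Localization).** *There is an absolute constant $\eta>0$ such that, for every circuit (1), every state $\rho$ and every Pauli string $H$,*
$$
\sum_\gamma W(\gamma)\,e^{\eta h(\gamma)}\le1 .
$$

The proof is in Appendices B and C. Paths that are absorbed by noise before they reach the input are included.

As a first consequence, the logarithmic entangling budget found to be sufficient for QResNets in Ref. [3] is also necessary in the following setting.

**Corollary 1 (QResNet threshold).** *Apply $e^{i\phi Z\otimes Z}$ once per round to each edge of a connected graph of maximum degree $D$, for $\ell$ rounds. Let $\lambda=\frac23\sin^22\phi$, let $\rho$ be a pure product state, and let $H=Z_1$. Then*
$$
\tfrac13(1-\lambda)^{D\ell}\le\mathbb V\le e^{-\eta\min(\lambda\ell,\,n/2)} .
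$$
*For bounded $D$, the variance is at least inverse polynomial if and only if $\lambda\ell=O(\log n)$.*

*Proof.* Paths that stay on line 1 give the lower bound. For the upper bound, a contributing path occupies some wire at every time, because the gates are unitary. A region that ever contains all lines costs at least $n/2$. Any other region containing such a path has, in each round, a change gate or a boundary gate of cost $\lambda$. ∎

### B. Polynomial-time simulation

A *snapshot* of $\rho$ is the result of measuring each qubit in an independent random Pauli basis [17]. Snapshots can be generated classically for known product states, stabilizer states and matrix product states. We measure time in arithmetic operations.

**Theorem 2 (Simulation).** *There is a classical randomized algorithm with the following guarantee. Its input consists of the gates of a circuit (1), an observable $H$ with $r$ Pauli terms, a number $\varepsilon\in(0,1)$, and $\mathrm{poly}(N/\varepsilon)$ snapshots of $\rho$. It outputs a function $\widehat{\mathcal L}$ such that, with probability at least $1-\varepsilon$,*
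$$
\mathbb E_\theta\big(\mathcal L(\theta)-\widehat{\mathcal L}(\theta)\big)^2\le\varepsilon^2\|H\|_2^2 .
$$
*Constructing $\widehat{\mathcal L}$ and evaluating it at any $\theta$ both take time $\mathrm{poly}(N,r,1/\varepsilon)$. All the polynomials are independent of the circuit, the state and the observable.*

Choosing $\varepsilon^2$ to be a small fraction of $\mathbb V/\|H\|_2^2$ answers the question raised in the Introduction.

**Corollary 2 (Absence of BP implies simulability).** *Suppose that $L$ and $r$ are polynomial in $n$ and that $\mathbb V\ge\|H\|_2^2/\mathrm{poly}(n)$. For every constant $c$, the loss can be estimated classically, from polynomially many snapshots and in polynomial time, with mean squared error at most $n^{-c}\,\mathbb V$.*

### C. Structure of the algorithm

The algorithm moves forward in time and has three parts.

First, it divides each line into time intervals called *cells*. A cell ends once it has received a unit amount of noise or of new correlation. Repeated interactions within a group that is already correlated do not count. We show that a region of cost $h$ meets $O(h+1)$ cells. By Theorem 1, only paths that visit at most $K=O(\log(2/\varepsilon))$ cells matter.

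Second, it gives each cell one of $K$ random colors and keeps only the paths whose cells have distinct colors. Reweighting compensates for this at a cost $e^{O(K)}$.

Third, it stores the logarithm of the generating function of these paths. Independent parts of a path are then multiplied implicitly, which handles Proposition 1. The colors prevent two parts from using the same cell, so the logarithm evolves by an exact quadratic rule. We show that only polynomially many of its coefficients matter.

The first part is treated in Appendix D, and the other two in Appendix E.

## V. Discussion

At random initialization, no combination of absorption, weak entanglers, and clean and noisy qubits gives a superpolynomial advantage in estimating the loss of a circuit (1). Theorem 1 supplies the common reason: each of these mechanisms preserves variance only inside cheap regions.

The result has limits. It is an average-case statement, so it does not cover parameters reached by training, and it concerns expectation values rather than sampling. The degree of our polynomial is large, and we have not optimized it. We also require a rotation on every wire between two-qubit channels, whereas Refs. [3, 8] allow larger blocks between rotations. Extending the estimates of Appendix B to such blocks is a natural next problem.

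## Appendix A: Proof of Proposition 1

Put $b=k/L$. Going backwards, line 1 stays occupied, and each gate adds its other line to the support with probability $b$. Each occupied line contributes a factor $1/3$ at the input. Hence $\mathbb V=\frac13(1-2b/3)^L=\Omega(1/n)$.

Let $O$ and $\tilde O$ be the exact and truncated observables just before they are evaluated on $\mathcal U_{\theta_1}(\rho)$. Let $\Pi$ project onto strings of weight $k+1$. Since $k$ is the mode of the binomial distribution, $\mathbb E\|\Pi O\|_2^2\ge1/n$.

Adding a given line to the support multiplies the squared norm by at most $\sin^22\phi=3b/2$, and discarding strings cannot increase it. So each support of size $k+1$ carries squared norm at most $(3b/2)^k$ in $\tilde O$. If $s\le(3b/2)^{-k}/(4n)$, then $\|\Pi\tilde O\|_2^2\le1/(4n)$. Averaging over $\theta_1$, the mean squared error is at least
$$
3^{-k-1}\,\mathbb E\|\Pi(O-\tilde O)\|_2^2\ge\frac{3^{-k-1}}{4n}\ge\frac1{12n^2}. \qquad ∎
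$$

## Appendix B: Estimates for a single gate

All constants in $O(\cdot)$ are absolute from now on. Write $\Lambda=\mathcal E^\dagger$ and
$$
A(P,Q)=G(P\otimes I,Q\otimes I),\qquad B(P,Q)=G(I\otimes P,I\otimes Q),\qquad\Delta=G-A\otimes B .
$$
Note that $A(I,Q)=B(I,Q)=\delta_{Q,I}$. Let $m_\kappa$ be the average of $\sum_PG(P,Q)^2=\|\mathcal E(Q)\|_2^2$ over strings $Q$ with support $\kappa$. Thus $m_{11}=1-\nu$.

**Lemma 1.**

*(a) Every entry satisfies $\Delta(P,Q)^2=O(\mu)$. If $P$ and $Q$ both have weight two, then $\Delta(P,Q)^2=O(\lambda_a\lambda_b)$.*

*(b) We have $0\le\nu=O(\lambda_a+\lambda_b)$, $\;m_\kappa\le1+3\nu$, and $\sum_{P\ne I}A(P,I)^2\le3\nu_a$.*

*Proof.* (a) For $P,P'\in\{X,Y,Z\}$, write
$$
\Lambda(P\otimes I)=A_P\otimes I+r_P,\qquad\Lambda(I\otimes P')=I\otimes B_{P'}+r'_{P'} .
$$
Here $r_P$ collects the strings that are non-trivial on $b$, and $r'_{P'}$ those that are non-trivial on $a$. By the definition of $\lambda_a$, the quantities $\|r_P\|^2$, $A(P,I)^2$ and $\|1-\Lambda(P\otimes I)^2\|$ are $O(\lambda_a)$. The same holds for $b$.

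In a Stinespring representation, $\Lambda(xy)-\Lambda(x)\Lambda(y)=V^\dagger x(1-VV^\dagger)yV$. The Cauchy–Schwarz inequality gives
$$
\Lambda(P\otimes P')=\Lambda(P\otimes I)\Lambda(I\otimes P')+O(\sqrt{\lambda_a\lambda_b}),
$$
and the same with the factors reversed. Hence $[A_P\otimes I,r'_{P'}]=O(\sqrt{\lambda_a})$.

The $3\times3$ non-identity block of $A$ is a contraction whose squared singular values sum to $3-3\lambda_a$. If $\lambda_a\le1/6$, its inverse is bounded. Then $r'_{P'}$ commutes with every Pauli on $a$ up to $O(\sqrt{\lambda_a})$, so $r'_{P'}=O(\sqrt{\lambda_a})$. For $\lambda_a>1/6$ this bound is trivial. By symmetry, both $r_P$ and $r'_{P'}$ are $O(\sqrt\mu)$.

The nonzero rows of $\Delta$ are the Pauli coefficients of $r_P$, of $r'_{P'}$, and of
$$
\tfrac12\{A_P\otimes I,r'_{P'}\}+\tfrac12\{r_P,I\otimes B_{P'}\}+O(\sqrt{\lambda_a\lambda_b}).
$$
This proves the first claim. The anticommutator of two traceless qubit operators is a multiple of $I$. So only $A(P,I)r'_{P'}$ and $B(P',I)r_P$ contribute to the weight-two part of the anticommutators. Both are $O(\sqrt{\lambda_a\lambda_b})$.

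(b) We use inequalities of the type introduced by Rains [18]. The operator $\sum_PP\otimes P$ on two copies of the pair is four times a swap, so its image under $\Lambda\otimes\Lambda$ has norm at most 4. Averaging this image over rotations gives
$$
m_{00}+m_{10}\Omega_a+m_{01}\Omega_b+m_{11}\Omega_a\Omega_b ,
$$
where $\Omega=X\otimes X+Y\otimes Y+Z\otimes Z$ has eigenvalues $1$ and $-3$. Thus
$$
m_{00}+m_{10}+m_{01}+m_{11}\le4, \tag{B1}
$$
$$
m_{00}-3m_{10}-3m_{01}+9m_{11}\le4, \tag{B2}
$$
$$
3m_{10}+3m_{11}-m_{00}-m_{01}\le4. \tag{B3}
$$

The row bound gives $m_{00}+3m_{10}+3m_{01}+9m_{11}\le16$. Adding (B2) and using $m_{00}\ge1$ shows that $\nu\ge0$. Three times (B1) plus (B2) gives $m_{00}\le1+3\nu$. Also $m_\kappa\le m_{00}$, because the two operators $\mathcal E(1)\pm\mathcal E(Q)$ are positive, so their product has non-negative trace.

The sum $\sum_{P\ne I}A(P,I)^2$ is at most $m_{00}-1$ and at most $3\lambda_a$. Finally, by (a), the weight-two block of $G$ has Frobenius norm $3\sqrt{(1-\lambda_a)(1-\lambda_b)}+O(\sqrt{\lambda_a\lambda_b})$. Its square is at most $9m_{11}$, so $\nu=O(\lambda_a+\lambda_b)$. ∎

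**Lemma 2.** *Let $q=14/5$. There is an absolute $\eta>0$ such that every gate admits numbers $x(R^+,R^-)\ge0$ with the following properties, for all $R^+$ and all supports $\kappa$:*
$$
\operatorname*{avg}_{\mathrm{supp}\,Q=\kappa}\ \sum_{\mathrm{supp}\,P\subseteq R^+}G(P,Q)^2\le\sum_{R^-\supseteq\kappa}x(R^+,R^-), \tag{B4}
$$
$$
\sum_{R^-}x(R^+,R^-)\,q^{|R^-|-|R^+|}\,e^{\eta\,\mathrm{cost}(R^+,R^-)}\le1. \tag{B5}
$$

*Proof.* For $R^+=\emptyset$, take $x(\emptyset,\emptyset)=1$ and the others zero. Otherwise put $w=\mathrm{cost}(R^+,R^+)$, and abbreviate the four coefficients as $x_\emptyset,x_a,x_b,x_{ab}$. We will satisfy (B4) in such a way that

- the coefficients with $R^-\ne R^+$ are $O(w)$;
- the left side of (B5) at $\eta=0$ is at most $1-cw$, for an absolute $c>0$.

Then (B5) holds for all sufficiently small absolute $\eta$.

*Case $R^+=\{a,b\}$.* Set
$$
x_{ab}=m_{11},\quad x_a=(m_{10}-m_{11})_+,\quad x_b=(m_{01}-m_{11})_+,\quad x_\emptyset=(m_{00}-m_{11}-\sigma)_+,
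$$
where $\sigma=x_a+x_b$. These satisfy (B4).

Adding (B1) and (B3) gives $m_{10}+m_{11}\le2$, so $x_a\le2\nu$, and likewise $x_b\le2\nu$. If at most one of them is positive, then $\sigma\le2\nu$ and $x_\emptyset\le4\nu-\sigma$. If both are positive, (B1) and $m_{10},m_{01}\le m_{00}$ give $\sigma\le8\nu/3$ and $x_\emptyset\le(4\nu-2\sigma)_+$.

In both cases $q\sigma+x_\emptyset\le7.6\,\nu$. Since $q^2=7.84$, we get $\sum_{R^-}x\,q^{|R^-|}\le q^2-0.24\,\nu$.

*Case $R^+=\{a\}$.* Write $T_\kappa=T(10\to\kappa)$ and $s=T_{10}+T_{01}$. We claim that
$$
3T_{00}+s+T_{11}\le1,\qquad3T_{00}+\tfrac32T_{11}\le1. \tag{B6}
$$
Choose the output axes so that $\Lambda(X_a)$ and $\Lambda(Y_a)$ are traceless and $\Lambda(Z_a)$ has normalized trace $t\ge0$. Then $T_{00}=t^2/3$. The Kadison–Schwarz inequality applied to $|0\rangle\langle1|_a$ gives $\|\Lambda(X_a)\|_2^2+\|\Lambda(Y_a)\|_2^2\le2(1-t)$. Hence $3\sum_\kappa T_\kappa\le3-2t^2$, which is the first inequality.

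Next, average $(\Lambda\otimes\Lambda)(\Omega_a)\le1$ over rotations and evaluate it at $\Omega_a=\Omega_b=-3$. This gives $3T_{00}-3s+3T_{11}\le1$. Adding three times the first inequality gives the second.

Now set
$$
x_{ab}=T_{11}/3,\quad x_a=(T_{10}-x_{ab})_+,\quad x_b=(T_{01}-x_{ab})_+,\quad x_\emptyset=1+3T_{00}-x_a-x_b-x_{ab}.
$$
These are non-negative and satisfy (B4), and $x_\emptyset,x_b,x_{ab}=O(\lambda_a)$. Moreover,
$$
\sum_{R^-}x\,q^{|R^-|}=1+(q-1)\Psi,\qquad\Psi=\frac{3T_{00}}{q-1}+x_a+x_b+(q+1)x_{ab}.
$$
If $x_a+x_b>0$, then $x_a+x_b\le s-x_{ab}$, and the first inequality in (B6) gives $\Psi\le s+\frac{14}{15}(1-s)$. Otherwise the second gives $\Psi\le38/45$. In both cases $\Psi\le1-d/15$, where $d=1-s$.

It remains to show that $\lambda_a=d+T_{01}$ is $O(d)$. We may assume that $d$ is below a small absolute constant. The argument is a two-qubit analogue of the theorem of Friedgut, Kalai and Naor [19].

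For a unit vector $\mathbf n$, let $\mathbf u\cdot\boldsymbol\sigma_a+\mathbf v\cdot\boldsymbol\sigma_b$ be the weight-one part of $O=\Lambda(\mathbf n\cdot\boldsymbol\sigma_a)$. It equals $\frac12[O-(Y\otimes Y)O^T(Y\otimes Y)]$, so its operator norm $|\mathbf u|+|\mathbf v|$ is at most one. Therefore
$$
\min(|\mathbf u|,|\mathbf v|)\le1-|\mathbf u|^2-|\mathbf v|^2\le3d .
$$
The last step holds because the middle expression is non-negative and sums to $3d$ over an orthonormal basis.

For small $d$ the two lengths are never equal, so by continuity the same one is smaller for every $\mathbf n$. Hence $\min(T_{10},T_{01})\le9d^2$. If the minimum were $T_{10}$, then $T_{01}=1-O(d)$, and (3) would force $\lambda_b=O(d)$. But Lemma 1(a) gives $T_{01}=O(\lambda_b)$, a contradiction. So $T_{01}\le9d^2$.

The case $R^+=\{b\}$ is symmetric. ∎

## Appendix C: Proof of Theorem 1

Decrease $\eta$ so that $qe^\eta\le3$ and $2e^\eta\le q$. For each contributing path we build a random region containing it, working backwards in time. The output wires of the region are $\mathrm{supp}\,H$. At each gate, given $R^+$ and the input support $\kappa$ of the path, choose $R^-\supseteq\kappa$ with probability proportional to $x(R^+,R^-)$.

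Weight each partial path by its mean squared amplitude times the probability of these choices. Fix the choices made so far and fix the current Pauli string. We claim that the total weight of the corresponding partial paths is at most
$$
3^{-|H|}\prod x(R^+,R^-),
$$
where $|H|$ is the weight of $H$ and the product runs over the gates already passed. This holds after the last layer of rotations. Passing a gate and the rotations on its input wires preserves it, by (B4).

At the input, $\sum_{\mathrm{supp}\,Q\subseteq R_{\rm in}}\mathrm{Tr}[\rho Q]^2\le2^{|R_{\rm in}|}$, because a reduced state has purity at most one. Hence
$$
\sum_\gamma W(\gamma)e^{\eta h(\gamma)}
\le\sum_R3^{-|H|}\,2^{|R_{\rm in}|}\,e^{\eta\,\mathrm{cost}(R)}\prod_{\rm gates}x
\le\sum_R\prod_{\rm gates}x\,q^{|R^-|-|R^+|}e^{\eta\,\mathrm{cost}(R^+,R^-)} .
$$
By (B5), applied gate by gate, the last sum is at most one. ∎

## Appendix D: Construction of the cells

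Fix an integer $K\ge1$. Every line starts with one cell. The construction runs forward in *steps* of two kinds. A *gate step* consists of a gate together with the rotations on its input wires. A *renewal* closes the current cell of a line and opens a new one. Each gate is followed by at most two renewals. We use $\tau=5N$ as an upper bound on both the number of steps and the number of cells.

### 1. Diagrams

We first define a non-negative process that will bound the second moments of the cumulants. For a gate, let
$$
\hat A(P,Q)=A(P,Q)^2\times\begin{cases}1+\lambda_a/2&P\ne I,\ Q\ne I,\\2&P\ne I,\ Q=I,\\1&P=I,\end{cases}
$$
and define $\hat B$ in the same way. Let $\hat\Delta=4\Delta^2/(\lambda_a+\lambda_b)$ when $P$ and $Q$ both have weight two, with $0/0=0$. Let $\hat\Delta=2\Delta^2$ otherwise.

For each entry $(P,Q)$ there is $\pi\in[0,1]$ such that
$$
\Delta^2\le\pi\hat\Delta,\qquad(A\otimes B)^2\le(1-\pi)\,\hat A\otimes\hat B. \tag{D1}
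$$
Take $\pi=(\lambda_a+\lambda_b)/4$ if both strings have weight two, and $\pi=1/2$ if only $P$ does. If $P$ has an identity factor, then one of $\Delta$ and $A\otimes B$ vanishes, and we take $\pi\in\{0,1\}$.

By Lemma 1, there is an absolute $C_0\ge1$ such that, for every $Q$,
$$
\sum_P\hat\Delta(P,Q)\le C_0\mu,\qquad\sum_P\hat\Delta(P,I\otimes I)\le C_0\min(\nu_a,\nu_b). \tag{D2}
$$

A *diagram* has a set $U$ of cells, a weight, and a current Pauli string supported on lines whose current cell belongs to $U$. Diagrams are generated as follows.

1. Each initial cell $\alpha$ gives four diagrams with $U=\{\alpha\}$. The label $I$ has weight 1, and each of $X,Y,Z$ has weight 9.
2. At a renewal of line $a$, every diagram that occupies $a$ adds the new cell to $U$. In addition, the new cell gives a one-cell diagram with label $I$ and weight 1.
3. At a gate with current cells $\alpha,\beta$, each non-identity label on $a$ or $b$ is first replaced by each of $X,Y,Z$, with a factor $1/3$. A diagram containing only $\alpha$, only $\beta$, or both then passes to every output label, with factor $\hat A$, $\hat B$ or $G^2$ respectively.
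4. At the same gate, any two diagrams with disjoint cell sets, one containing $\alpha$ and the other $\beta$, also produce joined diagrams. These have the union of the cell sets and the product of the weights, times the factors $1/3$ and $\hat\Delta$. We call this a *link*.

Other diagrams are unchanged, and those with more than $K$ cells are removed. Diagrams with different histories count as distinct. The *children* of a diagram are the diagrams produced from it in one step, including by links. An unchanged diagram is its own child.

Each cell accumulates a *flux*, initially zero. Put $z=1/(120C_0)$ and let $C_1$ be a large absolute constant. The *mass* of a diagram is its weight times
$$
\prod_{\alpha\in U}z\,e^{-C_1\,\mathrm{flux}(\alpha)} .
$$
The *load* of a cell is the total mass of the diagrams containing it.

Just before a gate, let $J_a$ be the total mass of the diagrams that occupy $a$ and do not contain $\beta$. Define $J_b$ symmetrically. We will use estimates satisfying
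$$
J+\zeta\le\tilde J\le J+3\zeta,\qquad\zeta=z/N. \tag{D3}
$$
The gate adds
$$
\varphi_a=\nu_a+\mu\tilde J_b,\qquad\varphi_b=\nu_b+\mu\tilde J_a
$$
to the fluxes of $\alpha$ and $\beta$. A line is renewed as soon as the flux of its cell is at least one. This defines the cells, and it does not involve $\theta$, $\rho$ or $H$.

**Lemma 3 (Mass does not grow).** *Suppose that, before a gate, the loads of $\alpha$ and $\beta$ are at most $30z$, and that $J_a\le\tilde J_a$ and $J_b\le\tilde J_b$. Then the total mass of the children of any diagram is at most the mass of that diagram. For a diagram counted in $J_a$, it is at most $1-\lambda_a/4$ times that mass, and likewise for $b$.*

*Proof.* Suppose the diagram contains $\alpha$ but not $\beta$. Let $o=1$ if it occupies $a$, and $o=0$ otherwise. Rule 3 multiplies the weight by at most $1-o\lambda_a/2+6\nu_a$. By (D2), links add a relative mass of at most
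$$
C_0\,(30z\mu\,o+\mu J_b+30z\nu_a).
$$
Since $30zC_0=1/4$, the total factor after the flux update is at most
$$
\big[1-o\lambda_a/4+(C_0+7)\varphi_a\big]e^{-C_1\varphi_a}\le1-o\lambda_a/4
$$
for large $C_1$.

If the diagram contains both cells, the factor is at most $(1+3\nu)e^{-C_1(\nu_a+\nu_b)}$. This is at most one for large $C_1$, because Lemma 1(b) gives $\nu=O(\nu_a+\nu_b)$. ∎

A renewal does not increase the mass of an existing diagram. An initial cell has load $28z$. A later cell starts with load at most $z(1+l)$, where $l$ is the load of its predecessor. Every diagram containing a cell descends from one that contained it when it opened. By induction, all loads are at most $28z$, so Lemma 3 applies at every gate.

It follows that the total mass is at most $\tau$. Also $\varphi_a\le2\lambda_a$, so no flux exceeds 3. The mass of a diagram is therefore at least $\omega^K$ times its weight, where $\omega=ze^{-3C_1}$.

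### 2. Cheap regions meet few cells

**Lemma 4.** *There is an absolute constant $C_2$, independent of $K$, such that every region $R$ meets at most $C_2(\mathrm{cost}(R)+1)$ cells.*

*Proof.* Call a diagram *tagged* if it has occupied a wire of $R$ at some point in its history. Children of tagged diagrams are tagged. By Lemma 3, the tagged mass can grow only through tagged children with no tagged parent. We bound this inflow using the bound on loads.

- At the start, it is $O(1)$ for each input wire in $R$.
- At a change gate, it is $O(1)$.
- At a boundary gate with $R^\pm=\{a\}$, the label on $a$ must pass from $I$ to a non-identity label. By Lemma 1 and (D2), the corresponding entries of $\hat A$, $G^2$ and $\hat\Delta$ are $O(\lambda_a)$.
- At an internal gate, both input labels must be $I$. The corresponding entries are $O(\nu)$.

The total inflow is thus $O(\mathrm{cost}(R))$. At an internal gate, all diagrams counted in $J_a$ or $J_b$ are tagged, so Lemma 3 removes tagged mass at least $\mu(J_a+J_b)/4$. The tagged mass stays non-negative. Hence
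$$
\sum_{\text{internal gates}}\mu(J_a+J_b)=O(\mathrm{cost}(R)).
$$

By (D3), the flux added at internal gates is $O(\mathrm{cost}(R)+1)$. At boundary and change gates, the flux added to the lines of $R$ is at most a constant times the cost of the gate.

Finally, $R$ consists of at most $2\,\mathrm{cost}(R)$ maximal runs of consecutive wires on a line. Of the cells that a run meets, all but the first and the last receive flux at least one at gates within the run. The claim follows. ∎

### 3. Computing the cells

Given $\delta>0$, call a set $\Sigma$ of lines *heavy* at a step if the diagrams containing the current cells of all lines of $\Sigma$ have total weight at least $\delta$. Their mass is then at least $\delta\omega^K$. So at most $2^K\tau/(\delta\omega^K)$ sets are heavy at any step.

**Lemma 5.** *In time $\mathrm{poly}(N,2^K,1/\delta,1/\varepsilon)$, and with probability at least $1-\varepsilon/2$, one can construct cells satisfying (D3) and, for each step, a list containing all heavy sets.*

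*Proof.* Suppose the cells and fluxes have been correctly constructed up to some step. The masses, summed over diagrams with the same cell set and current string, form an array that obeys a closed quadratic recursion. We run this recursion with stochastic rounding, as in Ref. [20]. After each step, every entry $0<x<\varrho$ is in turn replaced by $\varrho$ with probability $x/\varrho$, and by zero otherwise.

For the analysis, we monitor the following quantities at every step: the total mass, the loads, $J_a$ and $J_b$, and the mass associated with each heavy set. Each is a sum of array entries. Let $n_F$ be their number, and fix a tolerance $\zeta'=\frac12\min(\zeta,\delta\omega^K)$.

After each coin flip, define the *forecast* of a monitored quantity as the value it would have if no further rounding took place. A forecast is affine in any single current entry, because the current ancestors of a later diagram have disjoint cell sets. The forecasts are therefore martingales, and they start at the true values.

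Stop when some forecast first deviates from its true value by more than $\zeta'$. Until then, the unrounded continuation satisfies the hypotheses of Lemma 3. The slope of a forecast with respect to an entry is at most the total mass descending from a unit of that entry, which is at most one. Rounding an entry $x$ thus adds variance at most $\varrho x$, and each stopped martingale has total variance at most $2\tau^2\varrho$.

By Chebyshev's inequality, the probability of ever stopping is at most $2n_F\tau^2\varrho/\zeta'^2$. Choose $\varrho$ so that this is at most $\varepsilon/(2N+2)$. If we never stop, every rounded array has at most $2\tau/\varrho$ nonzero entries. The algorithm aborts if this size is exceeded.

One run before each gate estimates $J_a$ and $J_b$ to within $\zeta$, and adding $2\zeta$ gives (D3). In one final run, every heavy set keeps positive mass. At each step, we list all sets of lines whose current cells lie in the cell set of some nonzero entry. ∎

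## Appendix E: Proof of Theorem 2

Choose $h_0$ with $e^{-\eta h_0}=\varepsilon^3/16$, and let $K=\lceil C_2(h_0+1)\rceil$. Construct the cells and lists of Lemma 5, with $\delta$ to be fixed below, and condition on success.

A path *visits* a cell if it has a non-identity label at some time in that cell. By Theorem 1 and Lemma 4, for each Pauli observable,
$$
\sum_{\gamma\text{ visiting more than }K\text{ cells}}W(\gamma)\le\varepsilon^3/16. \tag{E1}
$$

### 1. Color-coded moments

Give each cell an independent uniform color in $\{1,\dots,K\}$. Take one snapshot, and let $s_{a\sigma}\in\{0,\pm1\}$, for $\sigma=X,Y,Z$, be the Bloch vector of its outcome on qubit $a$.

We add a fifth label $\circ$. It stands for an identity on a line that will be occupied later in the same cell. Introduce commuting variables $\xi_1,\dots,\xi_K$ with $\xi_j^2=0$, and $y_{a\sigma}$ for $\sigma\in\{\circ,X,Y,Z\}$. Put $y_{aI}=1$. Writing $\xi_{(a)}$ for the color variable of the current cell of line $a$, define
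$$
M_0=\exp(c_0),\qquad c_0=\sum_a\xi_{(a)}\Big(y_{a\circ}+3\sum_{\sigma=X,Y,Z}s_{a\sigma}y_{a\sigma}\Big).
$$

The steps act linearly on polynomials in these variables.

- *Gate step.* Apply the two rotations, which fix $I$ and $\circ$. Then apply $G$, reading $\circ$ as the identity. On each line, $I$ may pass only to $I$, the label $\circ$ may pass to anything except $I$, and $X,Y,Z$ may pass to anything.
- *Renewal of $a$ with new color variable $\xi$.* On line $a$, apply $1\mapsto1+\xi y_{a\circ}$, $\;y_{a\circ}\mapsto0$, and $y_{a\sigma}\mapsto\xi y_{a\sigma}$ for $\sigma=X,Y,Z$.

Let $M_t(S,\Xi)$ be the coefficient, after step $t$, of the label string $S$ and the color set $\Xi$.

A final string $S$ and an underlying Pauli path determine all earlier choices between $I$ and $\circ$, by backward induction. If $S$ contains no $\circ$, the path collects exactly one color variable for each cell it visits. So $M_t(S,\Xi)$ sums the paths ending in $S$ whose visited cells have distinct colors forming the set $\Xi$.

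Define $|||M|||=\max_{S,\Xi}(\mathbb E_\theta M(S,\Xi)^2)^{1/2}$. For polynomials depending only on earlier rotations, no step increases this norm. A renewal only copies coefficients. At a gate, the fresh rotations make the terms orthogonal, and the rows of $G$ have norm at most one. In particular, $|||M_t|||\le3^K$.

### 2. Cumulants

We store the polynomial $c$ with $M=\exp(c)$. Every monomial of $c$ contains a color variable. A monomial containing some $y_{a\sigma}$ with $\sigma\ne I$ also contains $\xi_{(a)}$.

At a gate, apply the rotations and write $c=c_*+c_a+c_b+c_{ab}$, according to which of the two lines have a label other than $I$. Since color variables square to zero,
$$
e^c=e^{c_*}(1+c_a+c_b+c_{ab}+c_ac_b).
$$
The gate maps this to $e^{c'}$, where
$$
c'=c_*+Ac_a+Bc_b+Gc_{ab}+\Delta(c_ac_b). \tag{E2}
$$
Here $A$, $B$ and $\Delta$ act on the five labels by the same rule as $G$. To check (E2), note that the only product surviving in $\exp(c'-c_*)$ is $(Ac_a)(Bc_b)=(A\otimes B)(c_ac_b)$.

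At a renewal of $a$, write $c=c_*+c_a$. In the same way,
$$
c'=c_*+\xi y_{a\circ}+\xi c_a^\bullet, \tag{E3}
$$
where $c_a^\bullet$ is the part of $c_a$ with label $X$, $Y$ or $Z$ on line $a$.

The algorithm applies (E2) and (E3). After each step it deletes every monomial whose set of lines with a label other than $I$ is not on the list for that step. Each listed set supports at most $8^K$ monomials, so a step takes time $\mathrm{poly}(N,2^K,1/\delta,1/\varepsilon)$. Let $\tilde M_t$ be the exponential of the stored polynomial.

**Lemma 6.** *For every coloring and snapshot, each deleted coefficient has second moment at most $\delta$.*

*Proof.* Unroll (E2) and (E3). The coefficient of $(S,\Xi)$ is a sum of terms, each built from monomials belonging to distinct cells. Given $S$, a term is determined by its Pauli path $\gamma$ and by the set $\mathcal J$ of gates at which it uses $\Delta$. Earlier deletions remove a set of terms that does not depend on $\theta$. Terms with different paths are orthogonal.

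Fix $\gamma$ and follow it forward in time. A choice arises at a gate exactly when both lines have labels other than $I$ and belong to parts that have not yet been joined. The term then uses either $\Delta$, which joins the parts, or $A\otimes B$. Make these choices at random, using $\Delta$ with the probability $\pi$ from (D1). If $a_{\gamma,\mathcal J}$ denotes the value of a term, the Cauchy–Schwarz inequality gives
$$
\mathbb E_\theta\Big(\sum_{\mathcal J}a_{\gamma,\mathcal J}\Big)^2\le\sum_{\mathcal J}\frac{\mathbb E_\theta\,a_{\gamma,\mathcal J}^2}{\Pr(\mathcal J)} .
$$
The sums run over nonzero terms, all of which have positive probability.

Each summand on the right is at most the weight of the diagram with the same cells, path and links. At gates with a choice, this is (D1). At other gates, the squared entry is at most the factor in rule 3. Each occupied rotation contributes $1/3$, and each occupied input contributes at most 9.

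Distinct terms give distinct diagrams. All of them contain the current cells of the lines where $S\ne I$. For a deleted coefficient this set of lines is not heavy, so the total is at most $\delta$. ∎

**Lemma 7.** *At every step, $\;|||\tilde M_t-M_t|||\le3^K\big(e^{\tau2^K\sqrt\delta}-1\big)$.*

*Proof.* Deleting a polynomial $d$ from $c'$ changes its exponential by $e^{c'}(e^{-d}-1)$. A coefficient with color set $\Xi$ depends only on rotations in cells whose colors lie in $\Xi$. Coefficients with disjoint color sets are therefore independent.

A coefficient of $e^{c'}d^j$ is a sum of at most $(j+1)^K\le2^{jK}$ products, because distributing the colors among the factors also distributes the labels. By independence and Lemma 6,
$$
|||e^{c'}(e^{-d}-1)|||\le|||e^{c'}|||\sum_{j\ge1}\frac{(2^K\sqrt\delta)^j}{j!}.
$$
The steps themselves do not increase the norm. Hence $3^K+|||\tilde M_t-M_t|||$ grows by a factor of at most $e^{2^K\sqrt\delta}$ per step. ∎

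### 3. The estimator

A given set of $u\le K$ cells has distinct colors with probability
$$
p_u=\frac{K!}{(K-u)!\,K^u}\ge e^{-K}.
$$
Let $\mathcal R(P,Q)$ be the Pauli matrix of the last layer of rotations, and let $\tilde M$ be the final polynomial. For a Pauli observable $P$, define
$$
\widehat{\mathcal L}_P=\operatorname{avg}\ \sum_Q\mathcal R(P,Q)\sum_\Xi\frac{\tilde M(Q,\Xi)}{p_{|\Xi|}} ,
$$
where the average is over $n_s=\lceil16(3e)^K/\varepsilon^3\rceil$ independent colorings and snapshots.

This expression vanishes if $P$ has weight above $K$. Otherwise there are at most $3^K$ strings $Q$. For each of them, the exponential is needed only on the at most $4^K$ monomials whose labels divide $Q$. So each repetition takes an additional time $e^{O(K)}$.

First replace $\tilde M$ by the exact polynomial $M$. A path that visits $u\le K$ cells enters one repetition with coefficient
$$
p_u^{-1}\;\mathbf 1[\text{its colors are distinct}]\prod_{a\in\mathrm{supp}P_\gamma}3s_{a,(P_\gamma)_a}.
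$$
This has mean $\mathrm{Tr}[\rho P_\gamma]$ and second moment at most $(3e)^K$. All other paths are omitted. By the orthogonality in (2) and by (E1), the expected mean squared error is at most
$$
\frac{(3e)^K}{n_s}+\frac{\varepsilon^3}{16}\le\frac{\varepsilon^3}8 .
$$

By Lemma 7, using $\tilde M$ changes the estimator, in root mean square, by at most
$$
(6e)^K\big(e^{\tau2^K\sqrt\delta}-1\big).
$$
The square of this quantity is at most $\varepsilon^3/8$ for some $\delta=\varepsilon^3\tau^{-2}e^{-O(K)}$. The total expected mean squared error is then at most $\varepsilon^3/2$.

For $H=\sum_Ph_PP$, put $\widehat{\mathcal L}=\sum_Ph_P\widehat{\mathcal L}_P$. The last layer of rotations makes the errors for different $P$ orthogonal, so the expected mean squared error is at most $\varepsilon^3\|H\|_2^2/2$. By Markov's inequality, the mean squared error exceeds $\varepsilon^2\|H\|_2^2$ with probability at most $\varepsilon/2$. Together with Lemma 5, the failure probability is at most $\varepsilon$.

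Since $K=O(\log(2/\varepsilon))$ with an absolute constant, the number of snapshots is $\mathrm{poly}(1/\varepsilon)$ and all running times are $\mathrm{poly}(N,r,1/\varepsilon)$. ∎
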